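# Accuracy Threshold of the Inverse in Learning-Rate-Free Generalized Eigenvector Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning rules for generalized eigenvectors can dispense with a learning rate by using the inverse of a covariance matrix. In practice this inverse is approximate, and the approximation changes with time. This paper determines how accurate it must be, up to the exponent of a logarithm. We study the normalized $r$-vector form of Gao's rule, which is preconditioned subspace iteration, for a real symmetric positive definite pencil of order $n$. The initial weights are Gaussian. The approximate inverses are independent of these weights, but may be nonsymmetric and may vary arbitrarily. Let $L$ be a logarithm of $n$, the condition numbers, $1/\varepsilon$ and $1/\delta$. If the relative error of the inverse is at most $L^{-17}$, then with probability $1-\delta$ the $r$ largest generalized eigenvalues are all estimated to relative error $\varepsilon$ after $O(L^4/\varepsilon)$ iterations. The bound needs no eigengap and does not depend on $r$. Conversely, for every fixed $0<\gamma\le1/2$, large $n$ and $r\le\sqrt n$, a deterministic sequence of positive definite approximations with error $\gamma$ can stall the algorithm for $n^{c\gamma^3}$ iterations. The error that is compatible with polylogarithmic dependence on the dimension is therefore inverse polylogarithmic.

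**Index Terms**—Generalized eigenvector, global convergence, learning rate, preconditioned subspace iteration, random initialization.

## I. Introduction

The generalized Hermitian eigenvalue problem (GHEP) underlies adaptive beamforming, discriminant analysis and canonical correlation analysis. Given symmetric positive definite $R_y,R_x\in\mathbb R^{n\times n}$, one seeks the solutions of

$$R_yw=\lambda R_xw \tag{1}$$

with the largest values of $\lambda$. Most neural algorithms for (1) contain a learning rate whose admissible range depends on the unknown eigenvalues. Gao [1] proposed a rule without one, and listed lower cost and greater robustness as further goals.

Both goals lead to the matrix $R_x^{-1}$. The online algorithm in [1] uses a changing estimate of this inverse, whereas the deterministic discrete-time analysis there uses the exact inverse. Exactness makes the update diagonal in the eigenbasis, so the component along the first generalized eigenvector can only grow. With an inexact inverse this property is lost. The component has relative size about $n^{-1/2}$ at a random start, and an error of that size can erase it.

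With an approximate inverse and normalized weights, the rule becomes preconditioned inverse iteration, and its multivector form is preconditioned subspace iteration. Three kinds of results are available. First, the estimates of Bramble, Knyazev and Pasciak [2], Neymeyr [3], and Knyazev and Neymeyr [4] tolerate a constant error in the inverse, but they are local. They either assume a good start, or drive a Ritz value towards the next eigenvalue without saying when it will pass that eigenvalue. Alimisis *et al.* [5] enlarge the admissible starting region for one vector.

Second, the noisy power method of Hardt and Price [6] is global, but requires errors of order $n^{-1/2}$ or less in the wanted directions. The global analyses of the GHEP solvers in [7], [8] likewise use inverse-polynomial accuracy for the linear systems. Third, saddle avoidance theorems [9] give no rate, and noiseless gradient methods can need exponential time to pass a chain of saddles [10].

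Is a constant error enough from a random start, or must the error decrease polynomially with the dimension? We show that neither is the case. The contributions, for approximate inverses that are independent of the Gaussian initial weights, are as follows.

1) An inverse-polylogarithmic error is sufficient (Theorem 1). For every pencil and every number of vectors, the algorithm then has, up to logarithms, the gap-free $1/\varepsilon$ rate of exact subspace iteration [11]. No noise or restarts are used.

2) For time-varying approximations, an inverse-polylogarithmic error is also necessary (Theorem 2). A small constant error can cause a delay polynomial in $n$, even for one vector, positive definite approximations and a well-conditioned pencil.

Two ideas are borrowed. Comparing two trajectories that differ by a small kick is the coupling argument of Jin *et al.* [12]. Deforming a trajectory by minimum-norm corrections is the idea of least squares shadowing [13]; see [14] for shadowing in optimization. Here we show that the deformation nearly preserves probability. This allows us to add noise in the analysis and then remove it.

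Section II defines the algorithm. Section III compares two of its trajectories. Section IV proves global convergence, Section V constructs the slow example, and Section VI concludes.

## II. Preliminaries and Learning Algorithm

### A. Notations

- $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$: the Euclidean, spectral and Frobenius norms;
- $\kappa_x,\kappa_y$: the condition numbers of $R_x,R_y$;
- $r$: the number of weight vectors, with $1\le r<n$;
- $P^\perp$: the complement $I-P$ of an orthogonal projector $P$;
- $C,c$: positive absolute constants, which may change from line to line.

For orthogonal projectors of equal rank, $\|P-\tilde P\|=\|P^\perp\tilde P\|=\|\tilde P^\perp P\|$. The last two matrices also have equal Frobenius norms.

### B. Generalized Eigen-Decomposition

The generalized eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ are the eigenvalues of $A=R_x^{-1/2}R_yR_x^{-1/2}$. For a weight matrix $W_k\in\mathbb R^{n\times r}$, let $\mathcal W_k$ be the range of $R_x^{1/2}W_k$, and let $P_k$ be the orthogonal projector onto it.

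The Ritz values $\theta_1(k)\ge\dots\ge\theta_r(k)$ are the eigenvalues of the pencil $(W_k^TR_yW_k,\,W_k^TR_xW_k)$. They are the nonzero eigenvalues of $P_kAP_k$, and $\theta_i(k)\le\lambda_i$.

### C. Learning Algorithm

When $w^TR_xw=1$, the rule in [1] reads

$$w\leftarrow w+R_x^{-1}\Big[\frac{w^TR_xw}{w^TR_yw}R_yw-R_xw\Big].$$

With $r$ vectors and approximations $Q_k$ of $R_x^{-1}$, it becomes

$$W_{k+1}=W_k+Q_k\big[R_yW_k(W_k^TR_yW_k)^{-1}W_k^TR_xW_k-R_xW_k\big]. \tag{2}$$

Normalization or a Rayleigh–Ritz rotation may follow each step, since neither changes the subspaces. Throughout, $W_0$ has independent standard Gaussian entries. We say that the $Q_k$ have *error at most* $\gamma<1$ if

$$E_k=R_x^{1/2}Q_kR_x^{1/2}-I,\qquad \|E_k\|\le\gamma\quad\text{for all }k. \tag{3}$$

The sequence $(Q_k)$ is deterministic. A random sequence independent of $W_0$ is covered by conditioning.

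Put $Z=R_x^{1/2}W_k$ and $U=AZ(Z^TAZ)^{-1}Z^TZ$. Then $P_kU=Z$, so (2) gives $R_x^{1/2}W_{k+1}=U+E_kP_k^\perp U$. Hence

$$\mathcal W_{k+1}=(I+E_kP_k^\perp)A\mathcal W_k. \tag{4}$$

The following property is known [3]. We include a proof that allows nonsymmetric $E_k$.

**Lemma 1:** Along (4), every Ritz value is nondecreasing.

*Proof:* Let $\theta=\theta_i(k)$, and let $x$ lie in the span of the first $i$ Ritz vectors in $\mathcal W_k$. Put $v=Ax$ and $x'=v+E_kP_k^\perp v$. Expanding $(x'-\theta x)^TA(x'-\theta x)\ge0$ gives

$$x'^TAx'-\theta|x'|^2\ge\theta\big(|v|^2-|x'-v|^2-\theta x^TAx\big)\ge\theta\big(|P_kAx|^2-\theta x^TAx\big)\ge0.$$

The map $x\mapsto x'$ is injective, so the min–max principle applies. ∎

## III. Comparison of Two Trajectories

Fix a horizon $T\ge2$ and let $\gamma\le1/8$. For the analysis only, consider the perturbed system

$$\mathcal W_{k+1}=(I+E_kP_k^\perp+\Xi_k)A\mathcal W_k,\qquad \|\Xi_k\|\le\gamma/T. \tag{5}$$

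Let $\hat P_k$ be the projector onto $A\mathcal W_k$, and put $d_k=\|\hat P_k-P_k\|+1/T$. The matrix in parentheses in (5) moves a unit vector of $A\mathcal W_k$ by at most $\gamma d_k$. Thus

$$\|P_{k+1}-\hat P_k\|\le\gamma d_k. \tag{6}$$

We describe a second subspace $\tilde{\mathcal W}$ by a matrix $X$ with $(I+X)\mathcal W\subset\tilde{\mathcal W}$. Under an exact step, $X$ changes by the constant linear map

$$\mathcal AX=AXA^{-1}.$$

The next lemma bounds the effect of an inexact step. It does not require $X$ to be small.

**Lemma 2:** Let $P_k$ and $\tilde P_k$ be updated by (5) with the same $E_k$ and $\Xi_k$. If $\tilde P_k^\perp(I+X)P_k=0$, then

$$\|\tilde P_{k+1}^\perp(I+\mathcal AX)P_{k+1}\|_F\le4\gamma\big(\|\mathcal AX-X\|_F+d_k\|X\|_F\big). \tag{7}$$

*Proof:* Drop the index $k$. Put $Y=\mathcal AX$, $S=I+EP^\perp+\Xi$ and $\tilde S=I+E\tilde P^\perp+\Xi$. Let $U$ be an orthonormal basis of $A\mathcal W$.

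The columns of $SU$ span $\mathcal W_{k+1}$, and $\sigma_{\min}(SU)\ge3/4$. The columns of $\tilde S(I+Y)U$ lie in $\tilde{\mathcal W}_{k+1}$. The hypothesis gives

$$P^\perp-\tilde P^\perp(I+Y)=\tilde PP^\perp-\tilde P^\perp XP^\perp-\tilde P^\perp(Y-X).$$

Therefore

$$\begin{aligned}(I+Y)SU-\tilde S(I+Y)U={}&YEP^\perp U+(Y\Xi-\Xi Y)U\\&+E\big[\tilde PP^\perp-\tilde P^\perp XP^\perp-\tilde P^\perp(Y-X)\big]U.\end{aligned}$$

We have $\|P^\perp U\|=d-1/T\le1$ and $\|\tilde PP^\perp\|_F=\|\tilde P^\perp P\|_F\le\|X\|_F$. Using $\|Y\|_F\le\|X\|_F+\|Y-X\|_F$, the right side has Frobenius norm at most $3\gamma(\|Y-X\|_F+d\|X\|_F)$. Apply $\tilde P_{k+1}^\perp$ and divide by $\sigma_{\min}(SU)$. ∎

We also need the linearization of (7). A tangent vector to the set of rank-$r$ projectors at $P$ has the form

$$\iota_P(X)=P^\perp XP+(P^\perp XP)^T.$$

Apply Lemma 2 to the subspace $(I+tX)\mathcal W_k$ and let $t\to0$. The derivative of step $k$ then maps $\iota_{P_k}(X)$ to $\iota_{P_{k+1}}(\mathcal AX+\mathcal K_kX)$, where $\mathcal K_k$ is linear and

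$$\|\mathcal K_kX\|_F\le4\gamma\big(\|\mathcal AX-X\|_F+d_k\|X\|_F\big). \tag{8}$$

## IV. Convergence Characteristic Analysis

### A. Analysis Preliminary

For $\varepsilon,\delta\in(0,1)$, put

$$L=\log\frac{C_0\,n\kappa_x\kappa_y}{\varepsilon\delta},\qquad\gamma=L^{-17},\qquad\ell=L^6, \tag{9}$$

$$J=\lceil3L\rceil,\qquad\eta=L^{-4},\qquad\zeta=\frac{\eta}{6(J+1)}.$$

The absolute constant $C_0$ is chosen last. Thus $L$ exceeds any given absolute constant, and $\gamma\ell/\zeta^2=O(1/L)$ is as small as needed.

Scale $R_y$ so that $\lambda_r=1$, and note that $\log(\lambda_1/\lambda_n)\le L$. Let $\Pi_{>p}$ be the spectral projector of $\log A$ for $(p,\infty)$, with range $V_{>p}$. Other intervals are indicated in the same way. Define

$$\beta_k^+(p)=\|\Pi_{>p}P_k^\perp\|,\qquad\beta_k^-(q)=\|\Pi_{<-q}P_k\|.$$

The first quantity measures high directions missing from $\mathcal W_k$. The second measures low directions present in it.

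Multiplication by $A$ does not increase $|\Pi_{<-q}x|/|\Pi_{\ge-q}x|$. Also $(A\mathcal W)^\perp=A^{-1}\mathcal W^\perp$, so replacing $(\mathcal W,A)$ by $(\mathcal W^\perp,A^{-1})$ exchanges $\beta^+$ and $\beta^-$. We call this *duality*. By (6), at fixed thresholds,

$$\beta_{k+1}^\pm\le\beta_k^\pm+\gamma d_k. \tag{10}$$

### B. Removal of a Small Perturbation

**Lemma 3:** There is an absolute constant $C_1\ge3$ with the following property. Let $T\le e^{2L}$, and fix $\Xi_0,\dots,\Xi_{T-1}$ with $\|\Xi_k\|\le\omega:=e^{-C_1L}$. Let $\Omega$ be a measurable set of initial matrices $W$ with $\|W\|_F\le e^{2L}$ and $\sigma_{\min}(W)\ge e^{-2L}$. Suppose that their trajectories under (5) satisfy $\sum_{k<T}d_k\le\ell$. Then there is a map $\psi$ on $\Omega$ such that:

1) $\Pr(W_0\in\psi(\Omega))\ge(1-\delta/2)\Pr(W_0\in\Omega)$;

2) up to time $T$, the projectors of (4) started at $\psi(W)$ are within $e^{-5L}$ of those of (5) started at $W$.

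*Proof:* *Step 1: the linearized system.* For arbitrary matrices $F_0,\dots,F_{T-1}$, solve $X_{k+1}=\mathcal AX_k+F_k$ entry by entry in the eigenbasis of $A$. On an entry, $\mathcal A$ is multiplication by some $z>0$. Choose

$$X_k=\sum_{j<k}z^{k-1-j}F_j\quad(z\le1),\qquad X_k=-\sum_{j\ge k}z^{k-1-j}F_j\quad(z>1).$$

Write $\|F\|_1=\sum_k\|F_k\|_F$. Since $(1-y)y^m\le1/(m+1)$ on $[0,1]$,

$$\max_k\|X_k\|_F\le\|F\|_1,\qquad\sum_k\|\mathcal AX_k-X_k\|_F\le2(1+\log T)\|F\|_1.$$

By (8), the linear map $F\mapsto(\mathcal K_kX_k)_k$ has norm at most $4\gamma(2+2\log T+\ell)\le1/2$ in $\|\cdot\|_1$. A Neumann series shows that, for any $(B_k)$, the system

$$X_{k+1}=\mathcal AX_k+\mathcal K_kX_k+B_k \tag{11}$$

has a solution with $\max_k\|X_k\|_F\le2\|B\|_1$.

*Step 2: the equations of a trajectory.* For a symmetric matrix $S$ within $1/4$ of a rank-$r$ projector, define $f_{k,t}(S)$ as follows. Take the spectral projector of $S$ for eigenvalues above $1/2$, and apply step $k$ of (5) with perturbation $t\Xi_k$, where $0\le t\le1$. Let $\pi(W)$ be the projector onto the range of $R_x^{1/2}W$. On the Euclidean space of tuples $x=(W,S_0,\dots,S_T)$, put

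$$\mathcal R_t(x)=\big(S_0-\pi(W),\ (S_{k+1}-f_{k,t}(S_k))_{k<T}\big).$$

The trajectories of (5) are the zeros of $\mathcal R_1$, and those of (4) are the zeros of $\mathcal R_0$.

Let $x^1$ be the trajectory of (5) from some $W\in\Omega$. Every projector used in $\mathcal R_t$ is a spectral projector of a symmetric matrix whose norm is at most $e^{CL}$ times the relevant spectral gap. Hence, within $e^{-CL}$ of $x^1$, the derivatives of $\mathcal R_t$ up to order two are at most $e^{CL}$. Those involving $\partial_t$ are at most $e^{CL}\omega$.

Put $\mathcal L=D_x\mathcal R_t$. At $x=x^1$ and $t=1$, it has a right inverse of norm at most $e^{CL}$. Indeed, $Df_{k,1}$ annihilates the directions normal to the set of projectors, so the normal parts of the equations are solved directly. The tangential parts are solved by (11). The first equation is solved by varying $W$, since

$$D\pi[R_x^{-1/2}XR_x^{1/2}W]=\iota_{P_0}(X).$$

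For large $C_1$, a right inverse of norm at most $e^{CL}$ therefore exists for all $t\in[0,1]$ on a ball of radius $e^{-CL}$ about $x^1$.

*Step 3: deformation.* Wherever $\mathcal L$ is surjective, consider

$$\frac{dx}{dt}=-\mathcal L^T(\mathcal L\mathcal L^T)^{-1}\partial_t\mathcal R_t(x).$$

This flow conserves $\mathcal R_t(x)$. On the ball just described, the vector field and its divergence are at most $e^{CL}\omega$, with $C$ independent of $C_1$. Choose $C_1$ large. The flow $\Phi$ from $t=1$ to $t=0$ is then defined near $x^1$ and moves it by at most $e^{-5L}$. By Liouville's formula, $\det D\Phi\ge1-\delta/4$.

The point $\Phi(x^1)$ is a trajectory of (4). Let $\psi(W)$ be its initial matrix. This gives 2). The map $\psi$ is injective, because $\Phi$ is injective and a trajectory is determined by its initial matrix.

The change of variables $x\mapsto(W,\mathcal R_t(x))$ is block triangular with Jacobian one. In these variables, $\Phi$ leaves the second component fixed. Consequently $\det D\psi=\det D\Phi$. Finally, the Gaussian density at $\psi(W)$ is at least $1-\delta/4$ times the density at $W$. The change of variables formula gives 1). ∎

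### C. Length of a Trajectory

Lemma 3 requires a bound on $\sum d_k$. The next lemma shows that a trajectory moves slowly once it is resolved to a scale $\mu$.

**Lemma 4:** Let $\mu\le1/2$ be a power of two. Suppose that $\beta_k^\pm(\mu)\le1/4$ for $k_1\le k\le k_2$, and that $\gamma\sum_{k_1\le k<k_2}d_k\le1$. Put

$$s_k=\sum_{\nu\in\{2\mu,4\mu,\dots,1\}}\nu\big(\beta_k^+(\nu)+\beta_k^-(\nu)\big).$$

Then, on this time interval and for all $i\le r$,

$$\sum_ks_k\le C\log\frac1\mu,\qquad\|\hat P_k-P_k\|\le C(\mu+s_k),\qquad\theta_i(k)\ge\big(1-4(\mu+s_k)\big)\lambda_i. \tag{12}$$

*Proof:* Fix $\nu$, and put

$$\alpha_k=\max_{0\ne x\in\mathcal W_k}\frac{|\Pi_{<-\nu}x|}{|\Pi_{\ge-\nu/2}x|}.$$

The denominator is at least $0.96|x|$, and $\beta_k^-(\nu)\le\alpha_k\le1$. An exact step contracts the ratio by $e^{-\nu/2}$. By (6), $\alpha_{k+1}\le e^{-\nu/2}\alpha_k+3\gamma d_k$. Summing gives $\nu\sum_k\beta_k^-(\nu)\le C$. Duality gives the same for $\beta^+$, which proves the first bound.

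For the second bound, drop the index $k$. Take unit vectors $y\perp\mathcal W$ and $v=Ax$ with $x\in\mathcal W$. Since $\beta^-(\mu)\le1/4$, we have $|x|\le2$. Now

$$y^Tv=y^T\Pi_{>1}(v-x)+y^T\Pi_{\le1}(A-I)x.$$

The first term has size at most $3\beta^+(1)$. Split the second according to the spectrum of $\log A$. The interval $[-2\mu,2\mu]$ contributes at most $C\mu$. Each $(\nu,2\nu]$ contributes at most $C\nu\beta^+(\nu)$, and each $[-2\nu,-\nu)$ at most $C\nu\beta^-(\nu)$. The part below $-1$ contributes at most $C\beta^-(1)$.

For the third bound, write a unit vector $x\in\mathcal W$ in the eigenbasis. Then

$$1-\frac{x^TAx}{\lambda_i}\le\min(1,\log\lambda_i)\sum_{j>i}x_j^2+\sum_{j:\lambda_j<1}\min(1,-\log\lambda_j)x_j^2.$$

The same splitting bounds the last sum by $2(\mu+s)$. If $\log\lambda_i\le2\mu$, the first term is at most $2\mu$.

Otherwise, take the largest listed $\nu$ below $\log\lambda_i$, and restrict $x$ to the image under $P$ of the span of the first $i$ eigenvectors. This image has dimension $i$. On it the first term is at most $2\nu\beta^+(\nu)^2\le2s$. The min–max principle completes the proof. ∎

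### D. Convergence of the Perturbed System

In this subsection the matrices $\Xi_k$ have independent $N(0,\sigma^2)$ entries, with $\sigma=\omega e^{-3L}$. For $0<\mu\le2L$, put

$$\tau=\tau(\mu)=1+\lceil C_2L/\mu\rceil,\qquad C_2=2C_1+20.$$

We first show that a specified high direction and a specified low direction cannot both stay misplaced for $\tau$ steps.

**Lemma 5:** Let $m+\tau\le T\le e^{2L}$. Let $p,q,u,v$ be determined by the trajectory up to time $m$, with

$$\mu/2\le p+q\le\mu,\qquad u\in V_{\le p},\qquad v\in V_{\ge-q},\qquad|u|,|v|\le1.$$

Put $\bar u=(e^{-p}A)^{\tau-1}u$ and $\bar v=(e^qA)^{1-\tau}v$. The probability that both of the following hold is at most $e^{-6L}$:

1) $\|\Xi_k\|\le\omega$ for $m\le k<m+\tau$, the sum of $d_k$ over these steps is at most $\ell$, and $\beta_k^+(p),\beta_k^-(q)\le1/4$ for $m\le k\le m+\tau$;

2) $|P_{m+\tau}^\perp\bar u|\ge\zeta/3$ and $|P_{m+\tau}\bar v|\ge\zeta/3$.

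*Proof:* We may assume $u,v\ne0$. Condition on everything except the component of $\Xi_m$ along $uv^T$. Suppose that two values of $\Xi_m$, differing by $a\,uv^T$, both give the event. Call their trajectories $P_k$ and $\tilde P_k$.

Let $\mathcal B$ be the space of matrices with $X=\Pi_{\le p}X\Pi_{\ge-q}$. On $\mathcal B$, the eigenvalues of $\mathcal A$ lie in $(0,g]$, where $g=e^{p+q}$. By 1), every matrix $M=\tilde P_k^\perp MP_k$ can be written as

$$M=\tilde P_k^\perp FP_k,\qquad F\in\mathcal B,\qquad\|F\|_F\le\tfrac{16}{15}\|M\|_F. \tag{13}$$

We construct $X_i\in\mathcal B$, for $0\le i<\tau$, with $\tilde P_{m+1+i}^\perp(I+X_i)P_{m+1+i}=0$. If $S=I+E_mP_m^\perp+\Xi_m$, then

$$(I+auv^T)S-(S+auv^T)=auv^T(S-I).$$

By (13), we can take $X_0$ with $\|X_0-auv^T\|_F\le3\gamma|a|$. Lemma 2 and (13) then give $X_{i+1}=\mathcal AX_i+F_{i+1}$, where

$$\|F_{i+1}\|_F\le5\gamma\big(\|\mathcal AX_i-X_i\|_F+d_{m+1+i}\|X_i\|_F\big). \tag{14}$$

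Set $F_0=X_0$, so that $X_i=\sum_{j\le i}\mathcal A^{i-j}F_j$. Put $\Sigma=\sum_{j<\tau}g^{-j}\|F_j\|_F$. Then $g^{-i}\|X_i\|_F\le\Sigma$. For $0<z\le g$,

$$\frac{|z-1|z^j}{g^{j+1}}\le\Big(1-\frac zg+\mu\Big)\Big(\frac zg\Big)^j\le\frac1{j+1}+\mu.$$

Multiply (14) by $g^{-i-1}$ and sum over $i$. This yields

$$\Sigma-\|X_0\|_F\le5\gamma(1+\log\tau+\mu\tau+\ell)\Sigma\le10\gamma\ell\,\Sigma.$$

It follows that

$$\|X_{\tau-1}-ag^{\tau-1}\bar u\bar v^T\|_F\le C\gamma\ell|a|g^{\tau-1}.$$

At time $m+\tau$, condition 2) now gives

$$1\ge\|\tilde P^\perp P\|=\|\tilde P^\perp X_{\tau-1}P\|\ge|a|g^{\tau-1}\big(\zeta^2/9-C\gamma\ell\big)\ge|a|g^{\tau-1}\zeta^2/18.$$

The event therefore confines an $N(0,\sigma^2)$ variable to a set of diameter at most $18\zeta^{-2}e^{-C_2L/2}$. Its probability is at most this diameter divided by $\sigma$, which is at most $e^{-6L}$. ∎

The next lemma treats all misplaced directions together. This is the step that makes the iteration count independent of $r$.

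**Lemma 6:** There is a deterministic $T\le CL^4/\varepsilon$ with the following property. From any initial subspace, with probability at least $1-\delta/4$:

1) $\|\Xi_k\|\le\omega$ for all $k<T$, and $\sum_{k<T}d_k\le\ell$;

2) at some time $k\le T$, $\theta_i(k)\ge(1-\varepsilon/2)\lambda_i$ for all $i\le r$.

*Proof:* *Step 1: a schedule for the analysis.* Let $\mu$ run through the powers of two, from the one in $[L,2L)$ down to the one in $(c\varepsilon/2,c\varepsilon]$. The *phase* of $\mu$ consists of $\lceil\mu J\tau/2\rceil$ *rounds*, each of $J\tau$ steps.

Since $\mu\tau\le CL$, a phase has at most $CL^2$ rounds and $CL^4/\mu$ steps. There are at most $CL$ phases. Their total length is $T\le CL^4/\varepsilon\le e^{2L}$. By Markov's inequality, some $\|\Xi_k\|$ exceeds $\omega$ with probability at most $Tn^2e^{-6L}\le\delta/8$. We discard this event.

We maintain two thresholds, starting from $p=\log\lambda_1$ and $q=-\log\lambda_n$. Initially $\beta^+(p)=\beta^-(q)=0$. In the phase of $\mu$, put $h=1/(J\tau)$. At the end of a round, apply the first of these rules whose condition holds:

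- If $p+q\le\mu/2$, change nothing.
- If $\|\Pi_{(p-h,p]}P_k^\perp\|\le\eta$, replace $p$ by $p-h$.
- If $\|\Pi_{[-q,-q+h)}P_k\|\le\eta$, replace $q$ by $q-h$.

If none applies, the round *fails*. In the absence of failures, $p+q\le\mu$ throughout the phase of $\mu$, and $p+q\le\mu/2$ at its end.

*Step 2: bounds up to the first failure.* We claim that $\beta_k^+(p),\beta_k^-(q)\le1/4$ and $\sum_{j\le k}d_j\le\ell$ up to the end of the first failing round, or up to $T$ if there is none.

Suppose that $\sum_{j<k}d_j\le\ell$. Each change of a threshold adds at most $\eta$ to the corresponding $\beta$. By (10), both values are at most $CL^3\eta+\gamma\ell\le1/4$ up to time $k$.

This implies $\beta^\pm(\mu)\le1/4$ during the phase of $\mu$. Indeed, $\beta^-(q)<1$ forces $\dim V_{\ge-q}\ge r$. So $q\ge0$, and hence $p\le\mu$. If $p\ge0$, then also $q\le\mu$. If $p<0$, then $\beta^+(p)<1$ forces $\dim V_{>p}=r$, and

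$$\beta^-(\mu)\le\|\Pi_{\le p}P\|=\beta^+(p).$$

Use Lemma 4 for $\mu\le1/2$, and $d_j\le2$ for larger $\mu$. Each phase contributes at most $CL^4$ to $\sum_{j\le k}d_j$. The sum is therefore at most $CL^5\le\ell$, which completes the induction.

The last phase has at least $L/\mu$ steps. If no round fails, (12) gives a time in this phase with $s_k\le C\mu$. For a small absolute $c$, the last inequality of (12) gives 2). It remains to bound the probability of a failure.

*Step 3: structure of the first failure.* Let this round begin at time $k_0$, and put $k_j=k_0+j\tau$ for $0\le j\le J$. For $u\in V_{(p-h,p]}$, put $u_k=(e^{-p}A)^{k-k_0}u$. During the round, $|u|/3\le|u_k|\le|u|$.

Let $Z_ku$ be the vector $z\in V_{\le p}$ of least norm with $P_k^\perp z=P_k^\perp u_k$. The map $Z_k$ is linear, and

$$|P_k^\perp u_k|\le|Z_ku|\le\min\big(|u|,\,2|P_k^\perp u_k|\big). \tag{15}$$

The vector $u_{k+1}-e^{-p}AZ_ku$ lies in $A\mathcal W_k$ and has norm at most $2|u|$. By (6), its component orthogonal to $\mathcal W_{k+1}$ has norm at most $2\gamma d_k|u|$. This component can be matched by a vector in $V_{\le p}$ of at most twice that norm. Since $e^{-p}A$ is a contraction on $V_{\le p}$,

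$$|Z_{k+1}u|\le|Z_ku|+4\gamma d_k|u|.$$

As $4\gamma\ell\le\zeta$, we obtain

$$|Z_{k_{j+1}}u|\le|Z_{k_j}u|+\zeta|u|. \tag{16}$$

Let $\rho_j$ be the number of singular values of $Z_{k_j}$ that are at least $2(j+1)\zeta$. By (16), $\rho_j$ is nonincreasing. By failure and (15), $\|Z_{k_J}\|>\eta/3=2(J+1)\zeta$. So $\rho_J\ge1$.

By duality, define maps $Z'_k$ on $V_{[-q,-q+h)}$ and counts $\rho'_j$, using $P_k$ and $v_k=(e^qA)^{k_0-k}v$. These counts are also nonincreasing, and $\rho'_J\ge1$. Since $\rho_0\rho'_0\le n^2<2^J$, there is a $j<J$ with

$$\rho_{j+1}\ge\rho_j/2\quad\text{and}\quad\rho'_{j+1}\ge\rho'_j/2.$$

Let $\mathcal U$ be the span of the first $\rho_j$ right singular vectors of $Z_{k_j}$. On its orthogonal complement, (16) bounds $Z_{k_{j+1}}$ by $(2j+3)\zeta$. By Weyl's inequality, the restriction of $Z_{k_{j+1}}$ to $\mathcal U$ has at least $\rho_j/2$ singular values of size $\zeta$ or more.

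Taking the Frobenius norm shows that one of the $\rho_j$ singular vectors, say $u$, satisfies $|Z_{k_{j+1}}u|\ge\zeta/\sqrt2$. By (15), $|P_{k_{j+1}}^\perp u_{k_{j+1}}|\ge\zeta/3$. In the same way, a right singular vector $v$ of $Z'_{k_j}$ satisfies $|P_{k_{j+1}}v_{k_{j+1}}|\ge\zeta/3$.

Thus the event of Lemma 5 occurs with $m=k_j$ and the vectors $u_{k_j+1}$, $v_{k_j+1}$. The thresholds and the two lists of singular vectors, chosen measurably, are determined at time $k_j$. There are at most $T$ such times and $n^2$ pairs at each. A failure therefore has probability at most $Tn^2e^{-6L}\le\delta/8$. ∎

### E. Analysis Conclusions and Remarks

**Theorem 1:** There are absolute constants $C_0,C$ such that the following holds. Let $R_y,R_x$ be symmetric positive definite, let $1\le r<n$ and $\varepsilon,\delta\in(0,1)$, and let $L$ be given by (9). Suppose that the $Q_k$ are independent of the Gaussian matrix $W_0$ and have error at most $L^{-17}$. Then, with probability at least $1-\delta$, algorithm (2) satisfies

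$$\theta_i(k)\ge(1-\varepsilon)\lambda_i\qquad\text{for all }i\le r\text{ and all }k\ge CL^4/\varepsilon.$$

*Proof:* By Markov's inequality, $\Pr(\|W_0\|_F>e^{2L})\le n^2e^{-4L}$. If $\sigma_{\min}(W_0)<e^{-2L}$, then some column lies within $\sqrt r\,e^{-2L}$ of the span of the others. This has probability at most $r^{3/2}e^{-2L}$. The two probabilities sum to at most $\delta/4$.

Combine this with Lemma 6 and average over the perturbations. There is a fixed sequence with $\|\Xi_k\|\le\omega$, and a set $\Omega$ of probability at least $1-\delta/2$, for which the hypotheses of Lemma 3 and conclusion 2) of Lemma 6 hold.

By Lemma 3, $W_0\in\psi(\Omega)$ with probability at least $1-\delta$. Moving a projector by $e^{-5L}$ changes its $i$th Ritz value by at most $2\lambda_1e^{-5L}\le\varepsilon\lambda_i/2$. So the unperturbed algorithm reaches the stated accuracy by time $T$. By Lemma 1, it keeps this accuracy. ∎

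*Remark 1:* If $\lambda_{r+1}<\lambda_r$, take $\varepsilon=(\lambda_r-\lambda_{r+1})/(2\lambda_r)$. Theorem 1 then brings the algorithm into the region $\theta_r>\lambda_{r+1}$, where local convergence estimates such as those in [3] begin.

*Remark 2:* Suppose that a fixed preconditioner $Q$ has error $\gamma_0<1$. Then $m$ steps of the stationary iteration apply $[I-(I-QR_x)^m]R_x^{-1}$, which has error at most $\gamma_0^m$. For fixed $\gamma_0$, it suffices to take $m=O(\log L)$, which is doubly logarithmic in the problem parameters.

*Remark 3:* Independence from $W_0$ cannot be dropped. Take $r=1$ and $R_x=I$. Let $R_y$ be diagonal, with first entry $2$ and the other entries split evenly between $1$ and $1/2$. For $v=R_yw_0$, with probability at least $1/2$ we have $|v_1|\le Cn^{-1/2}|P_0^\perp v|$. A matrix $E_0$ of norm $Cn^{-1/2}$, chosen after seeing $w_0$, then cancels the first coordinate exactly. Subsequent exact steps never restore it.

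## V. Stagnation With a Less Accurate Inverse

We now show that the error in Theorem 1 cannot be replaced by a small constant. Near a saddle, the approximate inverses will move each unstable component from fast eigendirections to slow ones before it has grown much. In this section $\gamma\in(0,1/2]$ is arbitrary.

The first lemma exchanges two nearby eigendirections. It uses the classical fact that a rotation is a product of positive definite matrices [15].

**Lemma 7:** There is a positive integer $b\le C/\gamma^2$ with the following property. Let $0<m\le1$, $m'=m/(1+\gamma/4)$, $M=\operatorname{diag}(m,m')$ and $\tau=b\lceil1/m\rceil$. There are symmetric $H_1,\dots,H_\tau$ with $\|H_i-I\|\le\gamma$ such that the matrices $S_i=I+M^{1/2}H_iM^{1/2}$ satisfy:

1) $S_\tau\cdots S_1$ has zero diagonal;

2) every product of consecutive factors has norm at most $e^{3b}$.

*Proof:* Put

$$B_1=\begin{pmatrix}e^s&0\\0&e^{-s}\end{pmatrix},\qquad B_2=\begin{pmatrix}\cosh s&\sinh s\\\sinh s&\cosh s\end{pmatrix}.$$

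In the polar decomposition $B_2B_1=OB_3$, the rotation $O$ has angle $\arctan(\tanh^2s)$, and $\|\log B_3\|\le2s$. Choose $s\le\gamma/16$ so that this angle is $\pi/(2b')$ for an integer $b'\le C/\gamma^2$. Since $O=B_2B_1B_3^{-1}$, the rotation by $\pi/2$ is a product of $b=3b'$ factors $e^G$, with $G$ symmetric and $\|G\|\le\gamma/8$.

Put $t=\lceil1/m\rceil$. Replace each factor by $t$ copies of $S=(1+m)e^{G/t}$. This gives 1). It also gives 2), because $mt\le2$.

Finally, $\|S-(1+m)I\|\le\gamma m/2$. So $H=M^{-1/2}(S-I)M^{-1/2}$ satisfies

$$\|H-I\|\le\frac{\gamma m/2+m-m'}{m'}\le\gamma.\qquad∎$$

**Lemma 8:** Let $D\ge1$ be an integer, $m_j=(1+\gamma/4)^{-j}$ and $T=\lfloor1/m_D\rfloor$. There is a diagonal matrix $M$ of order $d\le e^{CbD}$ whose distinct entries are $m_0,\dots,m_D$, and there are symmetric $H_k$ with $\|H_k-I\|\le\gamma$, such that

$$\|(I+H_{k-1}M)\cdots(I+H_iM)\|\le e^{CbD}\qquad(0\le i<k\le T). \tag{17}$$

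*Proof:* Call a coordinate with entry $m_j$ a *slot of level* $j$. For $0\le j<D$, *layer* $j$ consists of $\tau_j=b\lceil1/m_j\rceil$ pairs. Each pair has an upper slot of level $j$ and a lower slot of level $j+1$. Add $T$ spare slots of level $D$. Since $1/m_D\le e^D$, there are at most $(4bD+1)e^D$ slots.

The matrix $H_k$ is block diagonal over the current pairs, and is the identity on unpaired slots. The initial pairs of layer $j$ also use the identity, and they expire at times $1,\dots,\tau_j$. A pair formed later in layer $j$ runs the sequence of Lemma 7 and expires $\tau_j$ steps after it is formed.

At each time $k\ge1$, one pair expires in each layer and releases its two slots. We form one new pair in each layer $j$ as follows:

- Its upper slot is the lower slot released by layer $j-1$. For $j=0$, use the upper slot released by layer $0$.
- Its lower slot is the upper slot released by layer $j+1$. For $j=D-1$, use a spare slot.

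The lower slot released by layer $D-1$ is not used again.

Follow a coordinate vector under the matrices $I+M^{1/2}H_kM^{1/2}$, starting at any time. When its current pair expires, it occupies at most two slots. By Lemma 7, each of these components then changes level once in every pair that it completes.

A rising component rises to level $0$ and then descends. A descending component descends to level $D$ and stays there. The content of a spare slot starts as a rising component when the slot is first used. So a component visits at most $2D+1$ pairs, and each multiplies its norm by at most $e^{3b}$. Time spent unpaired multiplies it by at most $(1+m_D)^T\le e$.

Every product of these matrices thus has norm at most $2e\sqrt d\,e^{3b(2D+1)}$. Conjugating by $M^{1/2}$ costs a further factor of at most $m_D^{-1/2}$. This proves (17). ∎

**Theorem 2:** There is an absolute constant $c>0$ such that the following holds. Let $0<\gamma\le1/2$, $\gamma^3\log n\ge1/c$ and $1\le r\le\sqrt n$. There are a pencil with $R_x=I$, $\lambda_1=2$ and $\lambda_n=1$, and a deterministic sequence of symmetric positive definite $Q_k$ with error at most $\gamma$, for which algorithm (2) satisfies

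$$\theta_1(k)\le1+n^{-1/4}\qquad\text{for all }k\le n^{c\gamma^3}$$

with probability at least $1-4e^{-\sqrt n/2}$.

*Proof:* Apply Lemma 8 with $D=\lfloor c_1\gamma^2\log n\rfloor$. Since $b\le C/\gamma^2$, a small absolute $c_1$ makes $d$, $T$ and the bound in (17) at most $n^{1/10}$. For small $c$, the hypothesis makes $n$ large and $D\ge1$. Then

$$1/m_D\ge n^{c_1\gamma^3/10}\ge n^{c\gamma^3}.$$

Take $R_y=\operatorname{diag}(I+M,I)$. Take $Q_k=\operatorname{diag}(H_k,I)$ for $k<T$, and $Q_k=I$ afterwards.

Choose a basis $\binom{X_0}{Y}$ of $\mathcal W_0$, where $X_0$ has $d$ rows and $Y^TY=I$. Apply (4) to this basis. The block $Y$ stays fixed, and

$$X_{k+1}=(I+H_kM)X_k-(H_k-I)X_k(I+X_k^TX_k)^{-1}X_k^TMX_k. \tag{18}$$

The last term has norm at most $\|X_k\|^3$. Also $\theta_1(k)\le1+\|X_k\|^2$.

For an $N\times N'$ standard Gaussian matrix with $N\ge N'$, all singular values lie within $\sqrt{N'}+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ [16]. Apply this to the two blocks of $W_0$, transposed if necessary, with $t=n^{1/4}$. With the stated probability, $\|X_0\|\le6n^{-1/4}$.

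Suppose that $\|X_i\|\le12n^{-3/20}$ for all $i<k$, where $k\le T$. By (17) and (18),

$$\|X_k\|\le6n^{-3/20}+n^{1/5}\big(12n^{-3/20}\big)^3\le12n^{-3/20}.$$

By induction, this bound holds up to time $T$. Hence $\theta_1(k)\le1+144n^{-3/10}\le1+n^{-1/4}$. ∎

*Remark 4:* With the exact inverse, the same pencil is solved to any fixed accuracy in $O(\log n)$ steps. By Theorem 2, a polylogarithmic iteration bound that is valid for all sequences with error at most $\gamma$ requires

$$\gamma=O\Big(\big(\tfrac{\log\log n}{\log n}\big)^{1/3}\Big).$$

By Theorem 1, a sufficiently small multiple of $(\log n)^{-17}$ is enough when $\varepsilon$ and $\delta$ are fixed and the condition numbers are polynomial in $n$.

## VI. Conclusion

We analyzed the normalized learning-rate-free algorithm for the GHEP when its inverse is replaced by time-varying approximations that are independent of the initial weights. With an inverse-polylogarithmic error, it converges globally at the gap-free rate of exact subspace iteration, up to logarithms, for any number of vectors. With a constant error, it can stagnate for a time polynomial in the dimension.

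The exponent $17$ has not been optimized and is not a practical tolerance. The critical exponent lies between $1/3$ and $17$, and finding it is a natural next step. Our theorems do not decide the case of a single fixed preconditioner with constant error. They also assume exact products with $R_x$ and $R_y$, so sampling errors in these two matrices remain to be treated.

## References

[1] Y. Gao, "Adaptive generalized eigenvector estimating algorithm for Hermitian matrix pencil," *IEEE/CAA J. Autom. Sinica*, vol. 9, no. 11, 2022.

[2] J. H. Bramble, A. V. Knyazev, and J. E. Pasciak, "A subspace preconditioning algorithm for eigenvector/eigenvalue computation," *Adv. Comput. Math.*, vol. 6, pp. 159–189, 1996.

[3] K. Neymeyr, "A geometric theory for preconditioned inverse iteration applied to a subspace," *Math. Comp.*, vol. 71, pp. 197–216, 2002.

[4] A. V. Knyazev and K. Neymeyr, "A geometric theory for preconditioned inverse iteration III: A short and sharp convergence estimate for generalized eigenvalue problems," *Linear Algebra Appl.*, vol. 358, pp. 95–114, 2003.

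[5] F. Alimisis, D. Kressner, N. Shao, and B. Vandereycken, "A preconditioned inverse iteration with an improved convergence guarantee," arXiv:2412.14665, 2024.

[6] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *Proc. NeurIPS*, 2014.

[7] R. Ge, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford, "Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis," in *Proc. ICML*, 2016.

[8] Z. Allen-Zhu and Y. Li, "Doubly accelerated methods for faster CCA and generalized eigendecomposition," in *Proc. ICML*, 2017.

[9] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent converges to minimizers," arXiv:1602.04915, 2016.

[10] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," in *Proc. NeurIPS*, 2017.

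[11] C. Musco and C. Musco, "Randomized block Krylov methods for stronger and faster approximate singular value decomposition," in *Proc. NeurIPS*, 2015.

[12] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," in *Proc. ICML*, 2017.

[13] Q. Wang, R. Hu, and P. Blonigan, "Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations," *J. Comput. Phys.*, vol. 267, pp. 210–224, 2014.

[14] A. Orvieto and A. Lucchi, "Shadowing properties of optimization algorithms," in *Proc. NeurIPS*, 2019.

[15] C. S. Ballantine, "Products of positive definite matrices. I," *Pacific J. Math.*, vol. 23, pp. 427–433, 1967.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001, pp. 317–366.
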